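# Testing for a break of any rank in a large Gaussian covariance matrix with smooth changes

Claude

*Autonomous unpublished manuscript*

*Abstract:* The smallest abrupt break in a $d\times d$ covariance matrix that can be told apart from smooth changes is determined, in Frobenius norm and up to constant factors, for every rank of the break. The $n$ observations are independent, centered and Gaussian with bounded spectrum. The smooth changes are Hölder in operator norm, with known order $\beta>0$ and known constant. It is assumed that $d\le n^\gamma$ with $\gamma<1$, and that $d\ge\log^2 n$ when the break date is unknown. A phase transition appears at rank $d^{1/(2\beta+1)}$. At ranks of smaller polynomial order, the eigenvalues of the break must be as large in mean square as if there were only one. The optimal tests use the spectrum of polynomially corrected contrasts and the traces of their products across time scales.

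*Keywords:* Covariance breaks; Unconditional heteroscedasticity; High dimension; Minimax testing.

## 1 Introduction

The classical tests for variance breaks, such as those of Inclán and Tiao (1994) for one series and Aue *et al.* (2009) for several, take a constant variance as their null hypothesis. Ben Hajria, Khardani and Raïssi (2017) stressed that such tests also reject when the variance merely drifts. They proposed a polynomial correction and observed that it leaves little power. For one series the unavoidable loss is known. Bibinger *et al.* (2017) showed that under Hölder changes of order $\beta\le1$, the smallest detectable volatility jump at an unknown date has order $(\log n/n)^{\beta/(2\beta+1)}$. See Casini and Perron (2021) for spectra and Wu and Zhou (2019) for trends.

Macroeconomic series are short but numerous, and a single event may change the variance of many linear combinations of them. It is natural to ask whether this restores power. The optimality results for large covariance matrices of Wang *et al.* (2021) and Moen (2024) suppose that the matrix is constant between breaks. Chen *et al.* (2022) allow smooth changes in high dimension, but study coordinatewise jumps of the mean. When nothing drifts, the detectable Frobenius size of a covariance perturbation is $\sqrt{d/n}$ (Cai and Ma (2013)), and it is no smaller for rank one (Onatski *et al.* (2013)). Thus $r$ affected directions divide the detectable size per direction by $\sqrt r$.

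This work finds the minimax rate, logarithms included, for independent Gaussian vectors whose covariance drifts in operator norm. To our knowledge it was not known for growing $d$. Consider Lipschitz changes, under the conditions on $d$ given in the abstract. The detectable size per direction stays at $(d/n)^{1/3}$ for all $r\le d^{1/3-\varepsilon}$, so that additional directions bring no gain in rate. Beyond $d^{1/3}$ it equals $\sqrt{d/r}\,n^{-1/3}$ up to logarithms. One formula covers both regimes and the transition between them.

The problem is a matrix instance of tolerant testing (see Kania *et al.* (2025)). Our lower bound matches moments, as in Lepski *et al.* (1999) and Cai and Low (2011). It does so by analytic continuation, a tool used for other problems by Polyanskiy *et al.* (2017). The directions of the break are not observed separately, so their contributions are added in Wasserstein distance. Our statistics descend from the quadratic statistic of Li and Chen (2012) and the cycle statistics of Kong and Valiant (2017). They constrain the product of the scales involved, as Robins *et al.* (2017) do in functional estimation. The main difficulty in their analysis is that the drift and the break need not commute.

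Section 2 states the main result and describes the least favorable smooth changes. Section 3 builds the tests, and Section 4 works out two examples. All proofs are collected at the end.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$ for the operator, Frobenius and Schatten norms, and $|\cdot|$ for the Euclidean norm. A prime denotes transposition and $[\cdot]$ the integer part. The Kullback–Leibler divergence is $\mathrm{KL}$ and the quadratic Wasserstein distance is $W_2$. Positive constants $c,C$ may change from line to line and depend only on the parameters $\alpha,\beta,\gamma,L$ below. The symbol $\asymp$ means equality up to such constants. All statements hold for $n$ large enough, uniformly in $d$ and $r$.

## 2 Limits of break detection under smooth covariance changes

We observe
$$u_t=\Sigma_t^{1/2}\epsilon_t,\qquad \Sigma_t=G(t/n)+\Delta\,\mathbf 1_{\{t>\tau\}},\qquad t=1,\dots,n,$$
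where the $\epsilon_t$ are i.i.d. $N(0,I_d)$. Fix $\beta,L>0$ and put $b=\lceil\beta\rceil-1$. Two cases are considered for the date $\tau\in\mathcal T$.

- *Known date:* $\mathcal T=\{[n/2]\}$, and we set $\Lambda=1$.
- *Unknown date:* $\mathcal T$ is the set of integers in $[n/4,3n/4]$, and we set $\Lambda=\log n$.

**Assumption A1: Smooth changes only.**

(i) $G$ is symmetric and $\|G^{(b)}(x)-G^{(b)}(y)\|\le L|x-y|^{\beta-b}$ on $[0,1]$.

(ii) $0\preceq\Sigma_t\preceq4I_d$ for all $t$.

(iii) $\Delta=0$.

**Assumption A1′: Smooth changes and a break.** Conditions (i) and (ii) hold, $\tau\in\mathcal T$, $\operatorname{rank}\Delta\le r$ and $\|\Delta\|_F\ge\rho$.

**Assumption A2: Dimension.** $\Lambda^2\le d\le n^\gamma$ for a fixed $\gamma<1$.

The number 4 in (ii) only fixes the unit of measurement. We test $H_0$: **A1** against $H_1$: **A1′**. The *risk* of a test is its largest type I error plus its largest type II error. For $1\le r\le d$ define
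$$\ell=\log\frac{ed}{r},\qquad X=\frac{\sqrt{\Lambda\ell}}{r}\Big(\frac dr\Big)^{1/(2\beta)},\qquad \omega=\log(1+X),$$
$$\rho_*=\sqrt r\,\Big(\frac{d\,\omega}{n\,\ell}\Big)^{\beta/(2\beta+1)}.\tag{2.1}$$

**Theorem 1.** *Let $0<\alpha<1/2$ and assume **A2**. There are $c,C,n_0$, depending only on $\alpha,\beta,\gamma,L$, such that the following holds for $n\ge n_0$ and all $1\le r\le d$.*

*(i) If $\rho\le c\rho_*$, every test has risk at least $1-\alpha$.*

*(ii) If $\rho\ge C\rho_*$, some test has risk at most $\alpha$. When the date is unknown, one test achieves this for all $r$ simultaneously.*

For fixed $\varepsilon>0$, the two sides of the transition are
$$\rho_*\asymp\begin{cases}\sqrt r\,(d/n)^{\beta/(2\beta+1)}&\text{if } r\le d^{1/(2\beta+1)-\varepsilon},\\[2pt] \sqrt d\,\big(n^{-1}\sqrt{\Lambda/\ell}\big)^{\beta/(2\beta+1)}&\text{if } r^{2\beta+1}\ge d(\Lambda\ell)^\beta,\end{cases}$$
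where the constants in the first line also depend on $\varepsilon$.

It is convenient to describe the size of a break per direction by a number $\lambda>0$, through
$$a=(d\lambda/n)^{\beta/(2\beta+1)}.\tag{2.2}$$
A smooth change of size $a$ takes about $k\asymp na^{1/\beta}$ dates, and then $ka^2\asymp d\lambda$.

We now describe the smooth changes behind part (i). Let $\psi$ vanish outside $(0,1)$, equal 1 on $(0,1/2]$, and be smooth and nonincreasing on $(0,\infty)$. The functions $\psi_j(x)=\psi(2^jx)-\psi(2^{j+1}x)$, $j\ge0$, are smooth, nonnegative, supported in $[2^{-j-2},2^{-j}]$, and sum to $\psi$. With $y=\beta\log2$, put
$$f_\phi=\sum_{j\ge0}\frac{\cos j\phi}{\cosh jy}\,\psi_j .\tag{2.3}$$
For real $\phi$ the function $f_\phi$ is Hölder of order $\beta$, and $|f_\phi|\le1$. At the imaginary point $\phi=\mathrm iy$ it equals $\psi$, which has a jump. The kernel
$$K_m(\phi)=1+2\sum_{h=1}^m\cosh(hy)\cos h\phi$$
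extrapolates cosine polynomials of degree at most $m$ from the real line to that point.

Let $\eta=r/(2d)$, and let $m\ge0$ be the largest integer with $\eta K_m(0)\le1/2$. Since $K_m(0)\asymp2^{\beta m}$,
$$2^{-m}\le C(r/d)^{1/\beta},\qquad m\le C\ell .\tag{2.4}$$
Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and supported in $(-1,2)$. For a function $f$, let $\mu_f$ put mass $1/2$ on each of $\chi+f$ and $\chi-f$. Define
$$\pi_0=w_0\delta_0+\eta\int_0^{2\pi}\mu_{f_\phi}K_m^+(\phi)\frac{d\phi}{2\pi},\qquad \pi_1=w_0\delta_0+\eta\int_0^{2\pi}\mu_{f_\phi}K_m^-(\phi)\frac{d\phi}{2\pi}+\eta\mu_\psi .$$
Here $K_m^\pm$ are the positive and negative parts, and $\delta_0$ is the unit mass at the zero function. The kernel has mean 1 and is bounded by $K_m(0)$. Hence the same $w_0\ge1/2$ makes both measures probabilities on functions with values in $[0,2]$.

A *cell* consists of the dates $\tau+t$ with $-k<t\le2k$. Draw $F_1,\dots,F_d$ from $\pi_0$ or from $\pi_1$, and $v_1,\dots,v_d$ uniformly from $\{\pm d^{-1/2}\}^d$, all independently. Set
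$$\Sigma_{\tau+t}=2I_d+a\sum_{i=1}^dF_i(t/k)\,v_iv_i'.\tag{2.5}$$
Let $P_0$ and $P_1$ be the resulting marginal laws of the observations in the cell. Under $P_0$ nothing jumps, whereas under $P_1$ about $r/2$ directions do.

**Proposition 1.** *Assume **A2** and fix $C_0\ge1$. Let $\lambda=c_0\omega/\ell$ and $k=\lceil C_0na^{1/\beta}\rceil$. If the constant $c_0$ is small enough, then $\mathrm{KL}(P_1,P_0)\le Cc_0^2\Lambda$, where $C$ may depend on $C_0$ but not on $c_0$.*

## 3 Testing for a covariance break at the optimal rate

Fix a candidate date $\tau$. For $t\ge1$ and $0\le l\le b$, let $s_l(t)=(b+1)(l+1)t+l$. These integers are all distinct. Let $w_{lt}$ be the Lagrange weights for which $P(t)=\sum_lw_{lt}P(-s_l(t))$ for every polynomial $P$ of degree at most $b$. They are bounded, because the nodes are at least $t$ apart and of size at most $Ct$. The corrected contrasts are
$$Z_t=u_{\tau+t}u_{\tau+t}'-\sum_{l=0}^bw_{lt}\,u_{\tau-s_l(t)}u_{\tau-s_l(t)}' .$$
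They are independent. Under $H_0$, and under $H_1$ at the true date, Taylor's formula gives $EZ_t=\Delta+B_t$ with $\|B_t\|\le C_1(t/n)^\beta$.

Given $\lambda$, define $a$ by (2.2) and let $k=[n(a/C_1)^{1/\beta}]$. Then
$$\|B_t\|\le a(t/k)^\beta,\qquad d/k\asymp a^2/\lambda.\tag{3.1}$$
*Scale* $j$ is the set $I_j$ of integers in $(2^{-j-1}k,2^{-j}k]$. Put $k_j=|I_j|$ and $\bar Z_j=k_j^{-1}\sum_{t\in I_j}Z_t$. For all the scales used below, $k_j\asymp2^{-j}k$.

Let $q=\lceil\log(4/\alpha)\rceil$ for a known date and $q=\lceil\log(4n^2/\alpha)\rceil$ for an unknown date, so that $q\asymp\Lambda$. We say that a rule *has radius $\rho$* if it has the following two properties. Under $H_0$ it rejects at any given date with probability at most $2e^{-q}$. Under $H_1$ it rejects at the true date with probability at least $1-e^{-q}$.

For low ranks the spectral rule suffices. It rejects when
$$\Big\|k^{-1}\sum_{t=1}^kZ_t\Big\|>T_\lambda:=a(1+C_2\lambda^{-1/2}).\tag{3.2}$$

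**Proposition 2.** *Assume **A2**, $\lambda\le1$ and $k\ge d$, and let $C_2$ be large enough. Rule (3.2) rejects with probability at most $e^{-q}$ under $H_0$. It rejects at the true date with probability at least $1-e^{-q}$ if $\|\Delta\|>2T_\lambda$. With $\lambda=1$ it has radius $C\sqrt r(d/n)^{\beta/(2\beta+1)}$.*

For high ranks we multiply contrasts from two scales. Let $m_1$ be the least positive odd integer with $2^{-\beta m_1}\le r/d$. Put $c_1=\min\{1/4,\beta^2/(2\beta+1)\}$, and let $\mathcal J$ be the set of integers between $(m_1-1)/2-c_1m_1$ and $(m_1-1)/2$. Define
$$S^{(2)}=\frac1{a^2|\mathcal J|}\sum_{j\in\mathcal J}\operatorname{tr}(\bar Z_j\bar Z_{m_1-j}).\tag{3.3}$$
The bound on the bias of a term depends only on the sum of its two scales. About $\ell$ independent terms can therefore be averaged at no cost in bias.

**Proposition 3.** *Assume **A2** and $\omega\le1$. Let $\lambda=A\omega/\ell$ with $A$ a large enough constant. The rule $S^{(2)}>2r$ has radius $10a\sqrt r$.*

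Near the transition we use longer products. Let $p=2\lceil p_0\omega\rceil$ for a constant $p_0\ge1$, and let $J$ be the least integer with $2^{-2\beta Jp}\le r/d$. Define
$$\mathcal W=\Big\{(j_1,\dots,j_p)\in\{J+1,\dots,3J+1\}^p:\ 2Jp\le\sum_lj_l\le2Jp+2p\Big\},$$
$$S=\frac1{a^p|\mathcal W|}\sum_{(j_1,\dots,j_p)\in\mathcal W}\ \frac1{k_{j_1}\cdots k_{j_p}}\sum_{\substack{t_l\in I_{j_l}\\ \text{all distinct}}}\operatorname{tr}(Z_{t_1}\cdots Z_{t_p}).\tag{3.4}$$

**Proposition 4.** *Assume **A2**. There are constants $p_0,A\ge1$ and $\theta>0$ with the following property. If $1<\omega<\theta\ell$ and $\lambda=A\omega/\ell$, the rule that rejects when (3.2) holds or $S>2r$ has radius $10a\sqrt r$.*

The proof also gives a randomized version of $S$ that has the same guarantee and is computable in polynomial time.

## 4 Illustrative examples

*Lipschitz changes.* Let $\beta=1$ and $n^{\gamma_0}\le d\le n^\gamma$, with $\gamma_0>0$ and $\varepsilon>0$ fixed. Theorem 1 gives the following orders for the smallest detectable $\|\Delta\|_F$.

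| Rank | Known date | Unknown date |
|---|---|---|
| $r\le d^{1/3-\varepsilon}$ | $\sqrt r\,(d/n)^{1/3}$ | the same |
| $r\asymp d^{1/3}$ | $\sqrt d\,n^{-1/3}(\log\log n/\log n)^{1/3}$ | the same |
| $d^{1/3+\varepsilon}\le r\le d^{1-\varepsilon}$ | $\sqrt d\,n^{-1/3}(\log n)^{-1/6}$ | $\sqrt d\,n^{-1/3}$ |
| $r\asymp d$ | $\sqrt d\,n^{-1/3}$ | $\sqrt d\,n^{-1/3}(\log n)^{1/6}$ |

*Strong common factors.* Suppose that we observe $\Gamma u_t$ for an unknown invertible matrix $\Gamma$, and that $I_d\preceq\Sigma_t\preceq4I_d$. The observed covariance may then have arbitrarily large eigenvalues, but the rate for $\|\Delta\|_F$ is still (2.1).

Indeed, let $\hat\Omega$ be the average outer product of the first $[n/8]$ observations, which the tests do not use. By (P.3) below, the squared singular values of $\hat\Omega^{-1/2}\Gamma$ lie in $[1/5,2]$ with probability tending to one. Conditionally on such an $\hat\Omega$, the later vectors $(2\hat\Omega)^{-1/2}\Gamma u_t$ satisfy our assumptions with $\rho/10$ in place of $\rho$. The lower bound still applies, since it only uses matrices $\Sigma_t\succeq2I_d$.

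These are statements about rates. The constants have not been calibrated for finite samples, and serial dependence and heavy tails are not covered.

## Proofs

We first note that
$$c/d\le\omega/\ell\le C.\tag{P.1}$$
The upper bound follows from $\sqrt\Lambda/r\le d/r$. For the lower bound, use $\ell\le d/r$ together with $\omega\ge\log2$ if $X\ge1$ and $\omega\ge X/2$ if $X<1$. Consequently, for every $\lambda$ used in the proof of Theorem 1, we have $a\le n^{-c}$ and $n^c\le k\le n^{1-c}$.

In the next two lemmas $\nu=(\nu_t)_{-k<t\le2k}$ is a multi-index of total degree $|\nu|$. Put $x_t=t/k$ for $1\le t\le k$ and $x_t=1$ otherwise, and write $x^\nu=\prod_tx_t^{\nu_t}$.

**Lemma 1.** *Let $M_\nu=\eta^{-1}\int\prod_tF(t/k)^{\nu_t}\,d(\pi_1-\pi_0)(F)$. Then $|M_\nu|\le2^{|\nu|}$. Moreover $M_\nu=0$ if $|\nu|\le1$ or $x^\nu\ge2^{-m}$.*

**Proof of Lemma 1.** Let $P(\phi)=\prod_tf_\phi(t/k)^{\nu_t}$. Since $\psi_j(x)\neq0$ implies $j\le\log_2(1/x)$, we have $P(\phi)=\sum_hc_h\cos h\phi$ with $c_h\ge0$ and degree at most $\log_2(1/x^\nu)$. Also $P(\mathrm iy)=\prod_t\psi(t/k)^{\nu_t}\le1$. Therefore
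$$\prod_t\psi(t/k)^{\nu_t}-\int_0^{2\pi}P K_m\frac{d\phi}{2\pi}=\sum_{h>m}c_h\cosh hy\in[0,1],$$
and this vanishes if $x^\nu\ge2^{-m}$.

Now expand $\prod_t(\chi\pm f)(t/k)^{\nu_t}$ into $2^{|\nu|}$ monomials in $f$, with coefficients bounded by 1. Each has an index $\tilde\nu\le\nu$, so that $x^{\tilde\nu}\ge x^\nu$, and the preceding display applies to it. Monomials of degree zero contribute nothing, and those of odd degree cancel between the two signs. $\square$

**Lemma 2.** *Let $\Psi(z)$ be the sum of $z^{|\nu|}$ over all $\nu$ with $|\nu|\ge2$ and $x^\nu<2^{-m}$. For $0\le z\le1/2$ and $w=kz$,*
$$\Psi(z)\le C\,2^{-m}\ell w^2\exp\big(C\sqrt{w\ell}+6w\big).$$

**Proof of Lemma 2.** If $w\ge\ell$, use $\Psi(z)\le(1-z)^{-3k}\le e^{6w}$ and $2^m\le e^{C\ell}\le e^{C\sqrt{w\ell}}$.

If $w<\ell$, put $\kappa=\max(1,\sqrt{w\ell})/(2\ell)\le1/2$ and $z_t=zx_t^{\kappa-1}$. Then
$$\sum_tz_t\le w/\kappa+2w\le4\min(w\ell,\sqrt{w\ell}).$$
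Also $\max_tz_t=wk^{-\kappa}\le1/2$. This is clear for $w\le1/2$, and otherwise follows from $\kappa\log k\ge c\sqrt{w\log n}\ge\log(2w)$.

Each $\nu$ in the sum is obtained from some $\tilde\nu\ne0$ by adding 1 to a coordinate $t$ with $x_t<2^{-m}/x^{\tilde\nu}$. The number of such $t$ is at most
$$3k\min(1,2^{-m}/x^{\tilde\nu})\le3k(2^{-m}/x^{\tilde\nu})^{1-\kappa}.$$
Summing over $\tilde\nu$ gives
$$\Psi(z)\le3w\,2^{-m(1-\kappa)}\Big(\prod_t(1-z_t)^{-1}-1\Big)\le24\cdot2^{-m(1-\kappa)}w^2\ell\,e^{8\sqrt{w\ell}}.$$
Finally $2^{m\kappa}\le\exp(C+C\sqrt{w\ell})$ by (2.4). $\square$

**Proof of Proposition 1.** *One direction.* Let $\mathcal N$ be the standard Gaussian law on $(\mathbb R^d)^{3k}$ and let $\zeta\sim\mathcal N$. For $s=0,1$ put $Y^s=(\sqrt{aF(t/k)}\,e_tv)_t$. Here $F\sim\pi_s$, $v$ is uniform on $\{\pm d^{-1/2}\}^d$, the $e_t$ are standard normal, and all these variables are independent. Let $Q_s$ be the law of $\zeta+Y^s$, and $g_s$ its density with respect to $\mathcal N$. Because $w_0\ge1/2$, we have $g_0\ge1/2$.

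For $\|D_1\|,\|D_2\|<1$, the densities of $N(0,I+D_1)$ and $N(0,I+D_2)$ relative to $N(0,I)$ have inner product $\det(I-D_1D_2)^{-1/2}$. Let $U=d(v'\tilde v)^2$, with $\tilde v$ an independent copy of $v$. Then
$$\|g_1-g_0\|^2_{L^2(\mathcal N)}=E\iint\prod_t\Big(1-\frac{a^2U}{d}F(t/k)\tilde F(t/k)\Big)^{-1/2}d(\pi_1-\pi_0)^{\otimes2}(F,\tilde F).$$
The Taylor coefficients of $(1-z)^{-1/2}$ lie in $(0,1]$. By Lemma 1, the right side is therefore at most $\eta^2E\Psi(4a^2U/d)$.

Apply Lemma 2 with $w=4ka^2U/d\le C\lambda U$. By (P.1), $\lambda\le Cc_0$. For small $c_0$ we thus have $C\sqrt{w\ell}+6w\le U/8+C\lambda\ell$. Since $\sqrt d\,v'\tilde v$ is a normalized Rademacher sum, $Ee^{U/4}\le\sqrt2$. Hence
$$\|g_1-g_0\|^2_{L^2(\mathcal N)}\le C\eta^22^{-m}\ell\lambda^2e^{C\lambda\ell}.$$

Peyre (2018) proved that for probability measures on Euclidean space,
$$W_2(Q_0,Q_1)\le2\sup\Big\{\Big|\int f\,d(Q_1-Q_0)\Big|:\int|\nabla f|^2dQ_0\le1\Big\}.$$
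For such an $f$, the bound $g_0\ge1/2$ and the Gaussian Poincaré inequality give $\operatorname{Var}_{\mathcal N}f\le2$. So $W_2^2(Q_0,Q_1)\le8\|g_1-g_0\|^2_{L^2(\mathcal N)}$.

*All directions.* The measure $P_s$ is the law of $\tilde\zeta+\zeta+\sum_{i\le d}Y_i^s$, where $\tilde\zeta$ and the $Y_i^s$ are independent copies of $\zeta$ and $Y^s$. Replace the $Y_i^0$ by the $Y_i^1$ one at a time. Convolution does not increase $W_2$, so the laws of $\zeta+\sum_iY_i^0$ and $\zeta+\sum_iY_i^1$ are at distance at most $dW_2(Q_0,Q_1)$.

Couple these two laws optimally and add $\tilde\zeta$. Two standard Gaussian laws with means $x$ and $\tilde x$ have divergence $|x-\tilde x|^2/2$. By joint convexity,
$$\mathrm{KL}(P_1,P_0)\le\tfrac12d^2W_2^2(Q_0,Q_1)\le Cr^22^{-m}\ell\lambda^2e^{C\lambda\ell}.$$
By (2.4), $r^22^{-m}\le C\Lambda\ell/X^2$. The last bound is therefore at most $Cc_0^2\Lambda\,\omega^2(1+X)^{Cc_0}/X^2$. Take $Cc_0\le1$ and use $\log^2(1+X)\le X^2/(1+X)$. $\square$

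**Proof of Theorem 1(i).** Take $N$ disjoint cells with dates $\tau$ in $\mathcal T$, where $N=1$ for a known date and $N\ge n^c$ otherwise. Outside the cells let $\Sigma_t=2I_d$. The null prior uses (2.5) with $\pi_0$, independently in each cell. The alternative prior uses $\pi_1$ instead in one uniformly chosen cell.

*The priors satisfy the assumptions with high probability.* The terms of (2.3) have uniformly bounded Hölder constants of order $\beta$, and each point lies in the supports of at most three of them. The series of derivatives up to order $b$ converge uniformly. So the $f_\phi$ have uniformly bounded Hölder constants. The functions $\chi$ and $\psi-\mathbf 1_{(0,\infty)}$ are smooth with bounded derivatives.

A $d\times d$ Rademacher matrix has norm at most $C(\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin (2018), Theorem 4.4.5). Since $\log N\le d$, with probability at least $1-\alpha/4$ we have $\|\sum_iv_iv_i'\|\le C$ in every cell. On this event $\|\sum_ic_iv_iv_i'\|\le C\max_i|c_i|$ for all real $c_i$. After removal of the jump, the covariance path then has Hölder constant at most $Ca(n/k)^\beta\le CC_0^{-\beta}$. We choose $C_0$ so that this is at most $L$. Condition (ii) holds on the same event because $a\to0$.

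In the chosen cell, $\Delta=a\sum_{i\in\mathcal I}\varsigma_iv_iv_i'$, where the $\varsigma_i$ are independent random signs and $|\mathcal I|$ is binomial with mean $r/2$. The variable $\|\Delta\|_F^2/a^2-|\mathcal I|$ is centered, with variance at most $2d^2E(v'\tilde v)^4\le6$. By Chebyshev's inequality there is a constant $r_0$ such that, for $r\ge r_0$, the conditions $\operatorname{rank}\Delta\le r$ and $\|\Delta\|_F^2\ge a^2r/8$ hold with probability at least $1-\alpha/4$.

For $r<r_0$, use instead the cell laws $P_0$ and $P_1$ given by $2I_d$ and $2I_d+a\psi(t/k)vv'$. Then $\Delta$ has rank one and $\|\Delta\|_F=a\ge a\sqrt{r/r_0}$. The determinant formula above gives $\mathrm{KL}(P_1,P_0)\le\log Ee^{C\lambda U}\le Cc_0$.

*The two mixtures are close.* In both cases $\mathrm{KL}(P_1,P_0)\le Cc_0\Lambda$. If $N=1$, Pinsker's inequality makes the total variation distance at most $\alpha/4$ for small $c_0$.

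Otherwise the likelihood ratio of the mixtures is, under the null prior, the mean $\bar{\mathcal L}$ of $N$ independent copies of $\mathcal L=dP_1/dP_0$. Truncate these at $\sqrt N$. Using $E_{P_1}(\log\mathcal L)_+\le\mathrm{KL}(P_1,P_0)+1$, we get
$$E|\bar{\mathcal L}-1|\le2P_1(\mathcal L>\sqrt N)+N^{-1/4}\le\frac{4(Cc_0\Lambda+1)}{\log N}+N^{-1/4}.$$
This is again at most $\alpha/4$ for small $c_0$.

Subtracting the total variation distance and the three exceptional probabilities, every test has risk at least $1-\alpha$ when $\rho\le a\sqrt{r/\max(8,r_0)}$. Since $a\sqrt r\asymp\rho_*$, part (i) follows. $\square$

The upper bounds use two standard inequalities, valid for every exponent $h\ge2$. For a locally Lipschitz function $\Phi$ of a standard Gaussian vector, the Maurey–Pisier inequality (Pisier (1986)) gives
$$\|\Phi-E\Phi\|_{L^h}\le C\sqrt h\,\big\||\nabla\Phi|\big\|_{L^h}.\tag{P.2}$$
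For deterministic complex numbers $c_s$,
$$\Big\|\,\big\|\textstyle\sum_sc_s(u_su_s'-\Sigma_s)\big\|\,\Big\|_{L^h}\le C\sqrt{(d+h)\sum_s|c_s|^2}+C(d+h)\max_s|c_s|.\tag{P.3}$$
To obtain (P.3), treat the real and imaginary parts separately and apply Bernstein's inequality to the quadratic forms on a $1/4$-net of the sphere with at most $9^d$ points (Vershynin (2018), Sections 2.8 and 4.4). We also use $P(|\Phi|>e\|\Phi\|_{L^q})\le e^{-q}$ and $q\le C\sqrt d$.

**Proof of Proposition 2.** By (3.1) and (P.3), with probability at least $1-e^{-q}$,
$$\Big\|k^{-1}\sum_{t\le k}Z_t-\Delta\Big\|\le a+C\sqrt{d/k}\le T_\lambda .$$
This gives the first two claims. For $\lambda=1$ we have $k\asymp d/a^2$, so $k\ge d$, and the last claim follows from $\|\Delta\|\ge\|\Delta\|_F/\sqrt r$. $\square$

**Proof of Proposition 3.** Here $\omega\asymp X$, $|\mathcal J|\asymp\ell$ and $2^{m_1}\asymp(d/r)^{1/\beta}$. It follows that
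$$(k2^{-m_1/2})^{2\beta+1}\asymp An^{2\beta}\sqrt{\Lambda/\ell}.$$
Since $2^{c_1m_1}\le Cn^{\beta/(2\beta+1)}$, every scale used has $k_j\ge n^c\ge q$. The $2|\mathcal J|$ scales are distinct.

Put $D=\|\Delta\|_F/a$. From (3.1), $d2^{-\beta m_1}\le r$ and $\|\Delta\|_{(1)}\le\sqrt r\|\Delta\|_F$, we get
$$|ES^{(2)}-D^2|\le2\sqrt rD+r.\tag{P.4}$$

Each $\bar Z_j$ has the form $\sum_sc_su_su_s'$, with at most $Ck_j$ terms and $|c_s|\le C/k_j$. The variable $\|\bar Z_j-E\bar Z_j\|_F$ has second moment at most $Cd^2/k_j$. Its gradient has length at most $Ck_j^{-1}(\sum_s|\epsilon_s|^2)^{1/2}$. By (P.2),
$$\big\|\,\|\bar Z_j\|_F\big\|_{L^q}\le aD+a\sqrt d+Cd/\sqrt{k_j}.$$

Let $j^*=m_1-j$. For a date $s$ entering $\bar Z_j$, the gradient of $\operatorname{tr}(\bar Z_j\bar Z_{j^*})$ in $\epsilon_s$ is $2c_s\Sigma_s^{1/2}\bar Z_{j^*}u_s$. Conditionally on $\bar Z_{j^*}$, inequality (P.2) and $q\le k_j$ bound the $L^q$ norm of $(\sum_s|\bar Z_{j^*}u_s|^2)^{1/2}$ by $C\sqrt{k_j}\|\bar Z_{j^*}\|_F$. Summing over all $2|\mathcal J|$ scales,
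$$\big\||\nabla S^{(2)}|\big\|_{L^q}^2\le\frac C{a^4\ell^2}\sum_j\frac1{k_j}\Big(a^2D^2+a^2d+\frac{d^2}{k_{j^*}}\Big)\le\frac{C2^{m_1}}{\ell}\Big(\frac{1+D^2/d}{\lambda}+\frac1{\lambda^2}\Big).$$

Now $\lambda\le A$ and $q\ell2^{m_1}\le Cr^2\omega^2$. Hence (P.2) gives
$$\|S^{(2)}-ES^{(2)}\|_{L^q}^2\le C(r^2+rD^2)/A,$$
with $C$ independent of $A\ge1$. For large $A$, we have $|S^{(2)}-ES^{(2)}|\le r+\sqrt rD$ with probability at least $1-e^{-q}$. On that event, (P.4) gives $S^{(2)}\le2r$ if $D=0$, and $S^{(2)}>2r$ if $D\ge10\sqrt r$. $\square$

**Proof of Proposition 4.** The constants are chosen in the order $p_0$, $A$, $\theta$. The constants $c,C$ below do not depend on $A$ or $\theta$.

*Step 1: parameters.* Since $\lambda\ge1/\ell$, we have $k/d\ge n^{c_2}$ with $c_2=(1-\gamma)\beta/(2\beta+1)$. By minimality of $J$,
$$2^{2Jp}\le4^p(d/r)^{1/\beta},\qquad\text{and so}\qquad 2^{3J}\le8n^{3/(4\beta p_0)}.$$
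Taking $p_0=\max\{1,1/(\beta c_2)\}$ ensures $k_j\ge d$ for every scale used.

We have $\ell>1/\theta$, $p\le4p_0\theta\ell$, $c\ell/\omega\le J\le C\ell$ and $d\ge e^{\ell-1}$. Put $\kappa=2^{-\beta J}$. A small enough $\theta$ therefore gives
$$\lambda\le1,\qquad p\le\ell,\qquad30\kappa J^2\le1,\qquad8p^2e^p\le d.\tag{P.5}$$
Moreover $\lambda J\ge cA$, and $\|B_t\|\le a\kappa$ on all the scales used.

*Step 2: the mean.* Draw $t_1,\dots,t_p$ independently, each by choosing a uniform scale in $\{J+1,\dots,3J+1\}$ and then a uniform point of that scale. Let $\mathsf E$ and $\mathsf P$ refer to this draw. Let $\mathcal A$ be the event that the scales form an element of $\mathcal W$, and $\mathcal D$ the event that the $t_l$ are distinct. Set
$$\Phi_0=a^{-p}\operatorname{tr}\prod_lB_{t_l},\qquad\Phi_1=a^{-p}\operatorname{tr}\prod_l(\Delta+B_{t_l})-\Phi_0 .$$
Then $ES=\mathsf E[(\Phi_0+\Phi_1)\mathbf 1_{\mathcal D}\mid\mathcal A]$. On $\mathcal A$ we have $|\Phi_0|\le d2^{-2\beta Jp}\le r$. In particular $|ES|\le r$ under $H_0$.

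Suppose now that $\|\Delta\|_F\ge10a\sqrt r$. Define $\delta$ by $\|\Delta\|_{(p)}^p=r(a\delta)^p$. The power mean inequality gives $\delta\ge10$, and $\|\Delta\|_{(h)}^h\le r(a\delta)^h$ for $1\le h\le p$. By Hölder's inequality for traces, a term in the expansion of $\Phi_1$ with $h\ge1$ factors $\Delta$ has modulus at most $r\delta^p\kappa^{p-h}$. Since $p$ is even,
$$|\Phi_1-r\delta^p|\le r\delta^p(e^{\kappa p}-1).\tag{P.6}$$

When $\kappa p$ is large, (P.6) does not determine the sign of $\Phi_1$. We then use its unconditional mean. With $\bar B=\mathsf EB_{t_1}$,
$$a^p\,\mathsf E\Phi_1=\|\Delta+\bar B\|_{(p)}^p-\|\bar B\|_{(p)}^p .$$
Write $\sigma_i$ for singular values in decreasing order, with $\sigma_i=0$ for $i>d$. Weyl's inequalities give
$$\sigma_i(\Delta+\bar B)\ge\sigma_i(\Delta)-a\kappa\quad(i\le r),\qquad\sigma_i(\Delta+\bar B)\ge\sigma_{i+r}(\bar B)\quad(i>r).$$
Applying Minkowski's inequality to the first $r$ values, we obtain
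$$\mathsf E\Phi_1\ge r(\delta-\kappa)^p-2r\kappa^p\ge\tfrac12r\delta^pe^{-2\kappa p}.\tag{P.7}$$

Conditionally on the scales, $\mathcal D$ fails with probability at most $p^2/d\le\frac18e^{-3\kappa p}$, by (P.5). If $\kappa p\le1/3$, then (P.6) gives $\Phi_1\ge r\delta^p/2$ everywhere, so $\mathsf E[\Phi_1\mathbf 1_{\mathcal D}\mid\mathcal A]\ge r\delta^p/4$.

If $\kappa p>1/3$, Hoeffding's inequality and (P.5) give
$$\mathsf P(\mathcal A^c)\le2e^{-p/(2J^2)}\le2e^{-15\kappa p}\le\tfrac18e^{-3\kappa p}.$$
By (P.6), $|\Phi_1|\le r\delta^pe^{\kappa p}$. Together with (P.7), this yields $\mathsf E[\Phi_1\mathbf 1_{\mathcal A\cap\mathcal D}]\ge\frac14r\delta^pe^{-2\kappa p}$. Dividing by $\mathsf P(\mathcal A)$ preserves this lower bound. In both cases,
$$ES\ge\tfrac r4(10e^{-2\kappa})^p-r\ge5r.\tag{P.8}$$

*Step 3: fluctuations.* By Proposition 2 we may suppose $\|\Delta\|\le2T_\lambda$, a case that includes $H_0$. With $\sigma=a/\sqrt\lambda\asymp\sqrt{d/k}$, we then have $\|EZ_t\|\le C\sigma$.

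We remove the restriction to distinct dates with complex multipliers. Random roots of unity play a similar role in Manjunath *et al.* (2011). Let $\xi_t=2e^{\mathrm i\phi_t}$, where the $\phi_t$ are independent with density $(1+\cos\phi)/(2\pi)$. Then $E\xi_t=1$ and $E\xi_t^h=0$ for $h\ge2$. For $J+1\le j\le3J+1$ and integers $h$, put
$$Y_j=\frac{2^{-j/2}}{k_j}\sum_{t\in I_j}\xi_tZ_t,\qquad S_h=\sum_{j_1+\dots+j_p=h}\operatorname{tr}(Y_{j_1}\cdots Y_{j_p}).$$
Then $S=E_\xi S^\xi$, where
$$S^\xi=\frac1{a^p|\mathcal W|}\sum_{h=2Jp}^{2Jp+2p}2^{h/2}S_h .$$
By Minkowski's inequality it suffices to bound the fluctuations of $S^\xi$ for fixed $\xi$.

Let $Y(\phi)=\sum_je^{\mathrm ij\phi}Y_j$. Its mean has norm at most $C\sigma$. A date $s$ used at scale $j$ enters it with a coefficient of modulus at most $C2^{j/2}/k$. These coefficients have squares summing to at most $CJ/k$. They are bounded by $C/\sqrt{dk}$, because $k_j\ge d$. Since $pq\le Cd$, (P.3) gives
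$$\big\|\,\|Y(\phi)\|\,\big\|_{L^{2pq}}\le C\sigma\sqrt J\qquad\text{for every }\phi.\tag{P.9}$$
Let $V=\max_jk_j^{-1}\|\sum_su_su_s'\|$, where the sum runs over the dates used at scale $j$. Applying (P.3) with exponent $q+d$ gives $\|V\|_{L^q}\le C(2J+1)^{1/(q+d)}\le C$.

Let $R_i$ be the $i$th Fourier coefficient of $Y(\phi)^{p-1}$. Suppose that $u_su_s'$ enters $Y_j$ with coefficient $c_s$. By cyclicity of the trace,
$$\nabla_{\epsilon_s}S_h=p\,c_s\Sigma_s^{1/2}(R_{h-j}+R_{h-j}')u_s .$$
Summing over $s$ and using Parseval's identity,
$$|\nabla S_h|^2\le\frac{Cp^2V}k\sum_j\|R_{h-j}\|_F^2\le Cp^2V\,\frac dk\int_0^{2\pi}\|Y(\phi)\|^{2p-2}\frac{d\phi}{2\pi}.$$
By (P.2), (P.9) and the Cauchy–Schwarz inequality,
$$\|S_h-ES_h\|_{L^q}^2\le C^pq\,\sigma^{2p}J^{p-1}.\tag{P.10}$$

It remains to count $\mathcal W$. A centered sum of $p/2$ uniform scales is symmetric and takes $Jp+1$ values. Two independent such sums therefore cancel with probability at least $1/(Jp+1)$. Hence $|\mathcal W|\ge J^{p-1}/p$. Combining this with (P.10) and Step 1,
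$$\|S-ES\|_{L^q}^2\le C^p\,qJ\,(d/r)^{1/\beta}(\lambda J)^{-p}\le r^2X^2(C/A)^p\le r^2(eC/A)^p,$$
because $X^2\le e^{2\omega}\le e^p$. For large $A$, we have $|S-ES|\le r$ with probability at least $1-e^{-q}$. The proposition follows from $|ES|\le r$ under $H_0$, from (P.8) under $H_1$, and from Proposition 2.

*Computation.* Each $S^\xi$ is obtained by raising a matrix polynomial to the power $p$. By (P.9), $\|S_h\|_{L^q}\le d(C\sigma\sqrt J)^p$. Replace $E_\xi$ by an average over $n^3$ independent draws. By symmetrization and Khintchine's inequality, the resulting error in $E_\xi S_h$ has squared $L^q$ norm at most $C^pq\,d^2\sigma^{2p}J^p/n^3$. This is within the bound (P.10), so the guarantee is unchanged. $\square$

**Proof of Theorem 1(ii).** If $\omega\ge\theta\ell$, use Proposition 2 with $\lambda=1$. Otherwise use Proposition 3 if $\omega\le1$, and Proposition 4 if $\omega>1$. In each case the radius is at most $C\rho_*$.

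For a known date, the risk is at most $3e^{-q}\le\alpha$. For an unknown date, reject if the rule for some pair $(\tau,r)$ rejects. There are at most $n^2$ pairs, so the risk is at most $(2n^2+1)e^{-q}\le\alpha$. $\square$
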